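# Optimal Recovery of Piecewise Constant Images with Smooth Edges from Equispaced CT Views: Concave Potentials versus Total Variation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines the accuracy of box constrained least squares with a concave gradient potential, in its isotropic continuum form, for CT with $m$ equispaced parallel-beam views and data error $\delta$ in $L^2$. The images are piecewise constant, with separated closed $C^2$ edges and contrasts bounded below. Suppose that the potential is nondecreasing, concave, and not linear up to the smallest contrast. Then, with fidelity weight $1/\delta$, all global minimizers have $L^1$ error $O(m^{-2}+\delta)$, and no method using the same data has a better worst-case order. For total variation with $\delta\le 1/m$, every weight chosen in terms of $m$ and $\delta$ gives a worst-case error of at least a constant times $\delta\min\{m,(m\delta)^{-1}\}^{1/12}$. Hence concave potentials reach the error $O(\delta)$ with $\delta^{-1/2}$ equispaced views, while total variation needs at least $\delta^{-1+o(1)}$ such views to reach $\delta^{1-o(1)}$.

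**Keywords** Nonconvex and nonsmooth regularization, Sparse-view CT, Total variation, Stability estimate, Optimal recovery

**2000 MR Subject Classification** 44A12, 65J20, 94A08, 90C26

## 1 Introduction

Concave potentials of the image gradient are widely used in sparse-view computed tomography (CT for short). They give sharper edges than total variation (TV for short) (see [15, 19]), and in experiments they need fewer views (see [17–18]). The price is a nonconvex and often non-Lipschitz problem. Chen, Liu and Wang [6] designed a smoothing descent algorithm for such problems under constraints, studied its convergence to stationary points, and tested it on phantoms with 36 views. We address the question behind such algorithms: how accurate is the nonconvex model, and is it provably better than the convex one? We consider

$$\min_{u\in\Omega}\ F(u)=r(u)+\frac{\alpha}{2}\|Hu-f\|^2, \tag{1.1}$$

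where $\Omega$ is a box, $H$ is the Radon transform at $m$ equispaced angles, and $f$ differs from the exact data by at most $\delta$. The term $r$ is the rotation invariant continuum counterpart of the regularizer $\sum_i\varphi(\|d_i\mathbf u\|)$ in [6].

For nonconvex models, the available theory includes lower bounds for the nonzero gradients of minimizers (see [15, 19]) and convergence as the noise vanishes (see [16, 18]). Rates are known for separable penalties and sparse sequences (see [11]). For TV, there are error bounds under restricted isometry conditions (see [14]) and under source conditions (see [4]). The shapes in a piecewise constant image are stable under a non-degenerate source condition, for measurements with smooth kernels (see [7]).

For the Radon transform itself, Candès and Donoho [5] found the optimal exponent for images with $C^2$ edges from complete data in white noise. With finitely many views, Alberti et al. [1] obtained the $L^2$ error $\delta^{1/2}$ from about $\delta^{-2}$ random angles by wavelet $\ell_1$ minimization, for the larger class of piecewise smooth images. Two convex bodies of bounded area with exactly the same $m$ projections differ by $O(m^{-2})$ in area (see [8]). We are not aware of a sharp error bound for (1.1), or of a proof that concave potentials improve its order over TV.

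In this paper, the true image is piecewise constant, with separated closed $C^2$ edges and contrasts at least $h_0$. The main contributions are the following.

• For every nondecreasing concave $\varphi$ that is not linear on $[0,h_0]$, we prove a stability inequality that is linear in the data error. No source condition is assumed. With $\alpha=1/\delta$, global minimizers of (1.1) have $L^1$ error $O(m^{-2}+\delta)$. In particular, $\delta^{-1/2}$ views give the $L^2$ error $O(\delta^{1/2})$.

• We show that no reconstruction from these views has a better worst-case $L^1$ order. There is no logarithmic gap.

• We prove that TV loses a power of the number of views, for every $\alpha$ chosen in terms of $m$ and $\delta$. For example, let $\delta=m^{-2}$. The concave model has error $O(m^{-2})$. The worst-case error of TV is at least $cm^{-3/2}$ for the same $\alpha$, and at least $cm^{-23/12}$ for the best $\alpha$.

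The reason for the gap is that an edge can be displaced or blurred. Displacement is visible from few views. Blurring a straight piece of an edge is almost invisible and costs almost no total variation, but a concave potential charges a fixed amount per unit length for splitting a jump in half.

The paper is organized as follows. Section 2 states the problem and a sampling lemma. Section 3 proves the stability inequality and the error bound. Section 4 gives the lower bounds, and Section 5 concludes.

## 2 The Problem and the Sampling Lemma

### 2.1 Preliminaries

Let $B$ be the closed unit disc, and let $\|\cdot\|_p$ denote the $L^p$ norm. For $u\in BV(\mathbb R^2)$ we write $Du=\sigma|Du|$ with $|\sigma|=1$. The jump set is $J_u$, the traces on it are $u^\pm$, and $\widetilde Du$ is the diffuse part of $Du$ (see [2]).

Let $\mathbf e_\theta=(\cos\theta,\sin\theta)$ and $\theta_j=\pi j/m$ for $0\le j<m$. Let $H_ju(y)$ be the integral of $u$ over the line $\{x\cdot\mathbf e_{\theta_j}=y\}$. Then $Hu=(H_ju)_j$ lies in $Y=L^2(\mathbb R)^m$. The norm on $Y$ and the adjoint of $H$ are

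$$\|f\|^2=\frac1m\sum_j\|f_j\|_2^2,\qquad H^*f(x)=\frac1m\sum_jf_j(x\cdot\mathbf e_{\theta_j}).$$

For an open interval or square $Q$ of side $\ell$, fix $\psi_Q\in C_c^\infty(Q)$ with $0\le\psi_Q\le C$, $|\nabla\psi_Q|\le C/\ell$ and $\int\psi_Q=|Q|$. The Poincaré inequality gives

$$\int_Q|w|\le\Big|\int w\psi_Q\Big|+C\ell\,|Dw|(Q),\qquad w\in BV(Q). \tag{2.1}$$

### 2.2 The problem and basic assumptions

In (1.1) we take

$$\Omega=\{u\in BV(\mathbb R^2):0\le u\le1,\ u=0\text{ outside }B\}$$

and $r(u)=\mu_u(\mathbb R^2)$, where

$$\mu_u=\varphi'(0^+)\,|\widetilde Du|+\varphi(|u^+-u^-|)\,\mathcal H^1|_{J_u},\qquad \infty\cdot0=0. \tag{2.2}$$

For a function $w$ of one variable, $\mu_w$ is defined in the same way with the counting measure. The choice $\varphi(t)=t$ gives TV.

Fix $0<\rho_0\le1/4$ and $0<h_0\le1/2$.

**Definition 2.1** *The class $\mathcal U$ consists of all $u_0\in\Omega$ with the following properties.*

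(i) *$u_0$ is locally constant outside a nonempty finite union $\Gamma$ of disjoint simple closed $C^2$ curves. Its jump across each curve is at least $h_0$.*

(ii) *Let $\gamma:\mathbb T\to\Gamma$ be the arclength parametrization, where $\mathbb T$ is a disjoint union of circles. Let $\tau=\gamma'$, let $\nu$ be the unit normal pointing towards the larger value of $u_0$, and write $\nu'=\kappa\tau$. Then $|\kappa|\le1/\rho_0$, and $X(s,t)=\gamma(s)+t\nu(s)$ is injective on $\mathbb T\times(-\rho_0,\rho_0)$.*

Each curve has length at least $2\pi\rho_0$. Computing the area of the tube in (ii) shows that the total length is at most $2\pi/\rho_0$.

**Assumption 2.1** We assume that

(a) $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $\varphi(0)=0$ and $\varphi(1)=1$.

(b) $\varphi$ is not linear on $[0,h_0]$.

**Remark 2.1** (1) The normalization $\varphi(1)=1$ only rescales $\alpha$. The assumption covers the four potentials listed in [6], namely $\frac{\beta t}{1+\beta t}$, $\ln(1+\beta t)$, $t^p$ and $\ln(1+\beta t^p)$ with $0<p<1$. It also covers the Potts potential $1_{\{t>0\}}$.

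(2) By (a), $\varphi(t)/t$ is nonincreasing. Hence $|Du|\le\mu_u$ for $u\in\Omega$.

(3) A concave function that meets its chord at the midpoint is affine. Thus (b) and continuity on $(0,\infty)$ give

$$\vartheta:=\max_{h_0\le h\le1}\frac{\varphi(h)}{2\varphi(h/2)}<1. \tag{2.3}$$

Minimizers of (1.1) exist by compactness and lower semicontinuity (see [2, Chapters 4–5]). We study the worst-case error

$$\mathcal R_\varphi(m,\delta,\alpha)=\sup\{\|\widehat u-u_0\|_1:\ u_0\in\mathcal U,\ \|f-Hu_0\|\le\delta,\ \widehat u\text{ solves (1.1)}\},$$

and write $\mathcal R_{\rm TV}$ when $\varphi(t)=t$. Positive constants $c,C$ depend at most on $\varphi,\rho_0,h_0$, unless a subscript shows a further parameter.

### 2.3 The sampling lemma

The next lemma is a form of the classical fact that $m$ views resolve frequencies up to order $m$ (see [13, Chapter III]). Fix a smooth radial function $\zeta$ with $0\le\zeta\le1$, equal to $1$ for $|\xi|\le1/8$ and to $0$ for $|\xi|\ge1/4$. Let $P_m$ be the Fourier multiplier $\zeta(\xi/m)$, and set $[\Phi]=(\|\Phi\|_2\|\nabla\Phi\|_2)^{1/2}$. Taylor's formula gives

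$$\|\Phi-P_m\Phi\|_\infty\le C_km^{-k}\|\nabla^k\Phi\|_\infty,\qquad k\ge1. \tag{2.4}$$

**Lemma 2.1** *For every real $\Phi\in H^1(\mathbb R^2)\cap L^\infty$ there is $\omega\in Y$ with $\|\omega\|\le C[\Phi]$ and*

$$|H^*\omega-\Phi|\le\|\Phi-P_m\Phi\|_\infty+C2^{-m}[\Phi]\quad\text{a.e. on }B. \tag{2.5}$$

*In particular, if $\Phi$ is Lipschitz and supported in $2B$, then for all $v\in L^2(B)$,*

$$\Big|\int v\Phi\Big|\le C[\Phi]\,\|Hv\|+Cm^{-1}\|\nabla\Phi\|_\infty\|v\|_1. \tag{2.6}$$

**Proof** Let $v\in L^2(B)$ be real, and let $|\varrho|\le m/4$. Consider the $\pi$-periodic function

$$\theta\mapsto|\widehat v(\varrho\mathbf e_\theta)|^2=\iint v(x)v(x')\,\mathrm e^{-\mathrm i\varrho(x-x')\cdot\mathbf e_\theta}\,\mathrm dx\,\mathrm dx'.$$

By the Bessel function bound $|J_k(y)|\le|y/2|^k/k!$, its Fourier coefficients of order $\pm k$ are at most $\|v\|_1^2|\varrho|^k/k!$. For $k=2ml$ with $l\ge1$, this is at most $8^{-ml}\|v\|_1^2$. Hence its mean and its average over the $\theta_j$ differ by at most $C8^{-m}\|v\|_1^2$. Integrating in $\varrho$ and using the Fourier slice theorem, we get

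$$\int_{|\xi|\le m/4}\frac{|\widehat v(\xi)|^2}{|\xi|}\,\mathrm d\xi\le C\|Hv\|^2+C4^{-m}\|v\|_1^2.$$

Since $\int|\xi||\widehat\Phi|^2\le C[\Phi]^2$, it follows that

$$\Big|\int vP_m\Phi\Big|\le C[\Phi]\,(\|Hv\|+2^{-m}\|v\|_1).$$

By the Hahn–Banach theorem, the functional $(Hv,v)\mapsto\int vP_m\Phi$ extends to $Y\times L^1(B)$ with the same bound. This gives $\omega$ and (2.5). Finally, (2.6) follows from (2.4)–(2.5) and $[\Phi]\le C\|\nabla\Phi\|_\infty$.

## 3 Stability and Error Analysis

In this section Assumption 2.1 holds. Set

$$\rho=(1-\vartheta)h_0\rho_0/6,\qquad I=(-\rho,\rho).$$

First, we show that a profile across an edge with nearly minimal energy is uniformly close to a single step. This is the only place where Assumption 2.1(b) is needed.

**Lemma 3.1** *There is a constant $C_0$ with the following property. Let $w_0:\mathbb R\to[0,1]$ be constant on each side of $0$, with an upward jump $h\ge h_0$. Let $w\in BV(I;[0,1])$ satisfy $\mu_w(I)<\infty$, and let $|\kappa|\le1/\rho_0$. Put*

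$$\mathcal E=\int_I(1+t\kappa)\,\mathrm d\mu_w-\varphi(h)+C_0\|w-w_0\|_{L^1(I)}.$$

*Then there is $t_*\in I$ such that*

$$\int_I|t|\,\mathrm d|Dw|+\|w-w_0(\cdot-t_*)\|_{L^\infty(I)}\le C\mathcal E. \tag{3.1}$$

**Proof** Let $n=\|w-w_0\|_{L^1(I)}$. Let $j$ be the largest upward jump of $w$, and let $t_*$ be its position. If there is none, put $j=t_*=0$. Let $\lambda$ be the measure $Dw$ with this jump removed, and let $M=\mu_w(I)-\varphi(j)$. Then $|\lambda|(I)\le M$. We will use

$$\int_0^\rho|w(t)-w(-t)-h|\,\mathrm dt\le n. \tag{3.2}$$

By (3.2), the positive part $\lambda^+$ has mass at least $y:=(h-j-n/\rho)_+$. We claim that

$$M\ge\frac{2\varphi(h/2)}{h}\,y.$$

If all atoms of $\lambda^+$ are at most $h/2$, this follows from the monotonicity of $\varphi(t)/t$. Otherwise $M\ge\varphi(h/2)$ and $j>h/2$, so $y\le h/2$ and the claim holds again. By concavity and (2.3),

$$\varphi(h)-\varphi(j)\le\frac{\varphi(h)}h(h-j)_+\le\vartheta M+Cn. \tag{3.3}$$

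Next, we have

$$|t_*|\le2(n+\rho M)/h_0. \tag{3.4}$$

This is clear if $M\ge h/2$. If $M<h/2$, then $|w(t)-w(-t)|<h/2$ for a.e. $0<t<|t_*|$, and (3.2) gives $n\ge h|t_*|/2$.

Combining (3.3)–(3.4) with $\varphi(j)\le1$ and the choice of $\rho$, we obtain

$$\int_I(1+t\kappa)\,\mathrm d\mu_w-\varphi(h)\ge\varphi(j)+M-\varphi(h)-\frac{|t_*|+\rho M}{\rho_0}\ge\frac{1-\vartheta}2M-Cn.$$

Thus $M+n+|t_*|\le C\mathcal E$ when $C_0$ is large enough.

The first term in (3.1) is at most $|t_*|+\rho M$. The function $w-w_0(\cdot-t_*)$ oscillates by at most $M$ on each side of $t_*$, and its $L^1(I)$ norm is at most $n+|t_*|$. If $|t_*|\le\rho/2$, it is therefore bounded by $M+2(n+|t_*|)/\rho$. Otherwise it is bounded by $1\le2|t_*|/\rho$. The lemma is proved.

Now fix $u_0\in\mathcal U$ and $u\in\Omega$ with $r(u)<\infty$. Let $v=u-u_0$, $d=\operatorname{dist}(\cdot,\Gamma)$ and $U=\{d<\rho\}$.

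The map $X:\mathbb T\times I\to U$ is a $C^1$ diffeomorphism with orthogonal partial derivatives $(1+t\kappa)\tau$ and $\nu$. We use $(s,t)$ as coordinates on $U$. Then $d=|t|$, and the Jacobian $1+t\kappa$ lies in $[1/2,3/2]$. Write $u^s=u(s,\cdot)$. The change of variables and slicing theorems (see [2, Theorem 3.16 and Section 3.11]) give, on $U$,

$$|\sigma\cdot\nu||Du|=(1+t\kappa)\,\mathrm ds\otimes|Du^s|,\qquad|\sigma\cdot\nu|\,\mu_u=(1+t\kappa)\,\mathrm ds\otimes\mu_{u^s}, \tag{3.5}$$

and $|\sigma\cdot\tau||Du|=|D_su|=|D_sv|$. The second identity in (3.5) uses that almost every slice has the same jump points and jump heights as $u$.

Let $\mathcal E(s)\ge0$ be the quantity in Lemma 3.1 for $u^s$, $u_0^s$ and $\kappa(s)$. Put $C_1=2C_0+2$ and

$$A=r(u)-r(u_0)+C_1\|v\|_1. \tag{3.6}$$

The next lemma shows that $A$ controls both the position and the tilt of $Du$. Control of the tilt by a perimeter deficit is familiar from isoperimetric problems (see [9]).

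**Lemma 3.2** *We have $|Du|(\mathbb R^2)\le C+A$ and*

$$2\|v\|_1+\int_{\mathbb T}\mathcal E\,\mathrm ds\le A,\qquad\int_U(\sigma\cdot\tau)^2\,\mathrm d|Du|\le2A,\qquad\int d\ \mathrm d|Du|\le CA. \tag{3.7}$$

**Proof** The first bound follows from $|Du|(\mathbb R^2)\le r(u)\le r(u_0)+A$. By (3.5) and $\iint|v|\,\mathrm ds\,\mathrm dt\le2\|v\|_1$,

$$A\ge\mu_u(\mathbb R^2\setminus U)+\int_U(1-|\sigma\cdot\nu|)\,\mathrm d\mu_u+\int_{\mathbb T}\mathcal E\,\mathrm ds+2\|v\|_1.$$

All four terms are nonnegative. Since $(\sigma\cdot\tau)^2\le2(1-|\sigma\cdot\nu|)$, the first two inequalities in (3.7) follow.

For the third, use $d\le2$ on $B\setminus U$. On $U$, use

$$d\,|Du|\le\rho(1-|\sigma\cdot\nu|)\mu_u+|t||\sigma\cdot\nu||Du|,$$

and bound the last term by (3.5) and (3.1).

We can now prove the stability inequality. It has the form of a variational source condition (see [12]).

**Theorem 3.1** *Under Assumption 2.1, for all $m\ge1$, $u_0\in\mathcal U$ and $u\in\Omega$,*

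$$\|u-u_0\|_1\le r(u)-r(u_0)+C\big(\|H(u-u_0)\|+m^{-2}\big). \tag{3.8}$$

**Proof** We may assume $r(u)<\infty$. We will show that for each $0<\eta\le\rho/4$,

$$\|v\|_1\le C\eta A+C_\eta(\|Hv\|+m^{-2}), \tag{3.9}$$

where $C$ does not depend on $\eta$. For small $\eta$, inserting (3.9) into (3.6) gives

$$A/2\le r(u)-r(u_0)+C(\|Hv\|+m^{-2}).$$

Then (3.8) follows from $\|v\|_1\le A/2$.

Below we choose a small $A_0=A_0(\eta)\le1$, and after it a large $K=K(\eta)\ge\eta^{-4}$. Since $\|v\|_1\le\min\{\pi,A\}$, (3.9) is immediate unless

$$m\ge K\quad\text{and}\quad A\ge Km^{-2}. \tag{3.10}$$

So we assume (3.10).

*Step 1: Away from the edges.* Let $0<\varepsilon\le\rho$. Take the squares $Q$ of a grid of side $\varepsilon^2$ that meet $B\cap\{d\ge\varepsilon\}$. They lie in $\{d\ge\varepsilon/2\}$. On this set $Dv=Du$, and its mass is at most $CA/\varepsilon$ by (3.7). Sum (2.1) over these squares, and apply (2.6) to $\sum_Q\operatorname{sgn}(\int v\psi_Q)\psi_Q$. We get

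$$\int_{\{d\ge\varepsilon\}}|v|\le C\varepsilon A+C_\varepsilon(\|Hv\|+A/m). \tag{3.11}$$

We take $K$ so large that $C_\varepsilon/K\le\eta$ for $\varepsilon=\eta$ and for $\varepsilon=\eta A_0$.

If $A\ge A_0$, use (3.11) with $\varepsilon=\eta A_0$. The set $\{d<\varepsilon\}$ has area at most $C\varepsilon\le C\eta A$, so (3.9) holds. From now on let $A<A_0$, and put

$$\ell=\eta\sqrt A.$$

Then $\ell\le\eta$, and $m\ell\ge1/\eta$ by (3.10).

*Step 2: The data control the mean displacement.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Define

$$G(s)=\int_Iv(s,t)\chi(t/\ell)\,\mathrm dt.$$

By Lemma 3.2 and the Cauchy–Schwarz inequality, $|DG|(\mathbb T)\le\int_U|\sigma\cdot\tau|\,\mathrm d|Du|\le C\sqrt A$.

Divide $\mathbb T$ into arcs $Q$ with lengths in $[\ell,2\ell]$. Put $\psi=\sum_Q\operatorname{sgn}(\int G\psi_Q)\psi_Q$, and let $\Phi=\psi(s)\chi(t/\ell)$, extended by zero outside $U$. The Jacobian is $1+O(\ell)$ on the support of $\Phi$. Hence (2.1) gives

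$$\|G\|_1\le\int_{\mathbb T}G\psi\,\mathrm ds+C\ell\sqrt A\le\int v\Phi\,\mathrm dx+C\ell\|v\|_1+C\eta A.$$

We have $|\Phi|\le C$ and $|\nabla\Phi|\le C/\ell$, and the support of $\Phi$ has area at most $C\ell$. Therefore $[\Phi]\le C$, uniformly in $\ell$. By (2.6) and $m\ell\ge1/\eta$,

$$\|G\|_1\le C\|Hv\|+C\eta A. \tag{3.12}$$

*Step 3: The edge stays in the strip $|t|\le\ell$.* Let

$$P(s)=\int_{\ell/2<|t|<\rho}|v(s,t)|\,\mathrm dt.$$

By (3.7), $\|P\|_1\le A$ and

$$|DP|(\mathbb T)\le\Big(\int_U(\sigma\cdot\tau)^2\,\mathrm d|Du|\Big)^{1/2}|Du|(\{d>\ell/2\})^{1/2}\le CA\ell^{-1/2}.$$

The components of $\mathbb T$ have lengths bounded below. Hence

$$\|P\|_\infty\le CA\ell^{-1/2}=C\eta^{-3/2}A^{1/4}\ell\le h_0\ell/4, \tag{3.13}$$

where the last inequality fixes the choice of $A_0$.

Let $C_2$ be the constant in (3.1), and first suppose that $C_2\mathcal E(s)\le h_0/2$. Up to a uniform error $C_2\mathcal E(s)$, the function $v(s,\cdot)$ equals $-h\operatorname{sgn}t_*$ between $0$ and $t_*$ and vanishes elsewhere. In particular $|v|\ge h_0/2$ between $0$ and $t_*$, so (3.13) forces $|t_*|\le\ell$. It follows that $|G(s)+ht_*|\le C\ell\mathcal E(s)$, and thus

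$$\int_{-\eta}^\eta|v(s,t)|\,\mathrm dt\le|G(s)|+C\eta\,\mathcal E(s). \tag{3.14}$$

If instead $C_2\mathcal E(s)>h_0/2$, then (3.14) holds because its left side is at most $2\eta$.

Integrating (3.14) and using (3.7) and (3.12), we get $\int_{\{d<\eta\}}|v|\le C\|Hv\|+C\eta A$. Adding (3.11) with $\varepsilon=\eta$ gives (3.9). The theorem is proved.

**Theorem 3.2** *Let Assumption 2.1 hold, let $u_0\in\mathcal U$, and let $\|f-Hu_0\|\le\delta$. If $\widehat u\in\Omega$ satisfies $F(\widehat u)\le F(u_0)+\varepsilon$, then*

$$\|\widehat u-u_0\|_2^2\le\|\widehat u-u_0\|_1\le C(m^{-2}+\alpha^{-1}+\alpha\delta^2)+\varepsilon.$$

*In particular, for all $m\ge1$ and $\delta>0$,*

$$\mathcal R_\varphi(m,\delta,1/\delta)\le C(m^{-2}+\delta). \tag{3.15}$$

**Proof** The first inequality holds since $|\widehat u-u_0|\le1$. Let $y=\|H\widehat u-f\|$. Then

$$r(\widehat u)-r(u_0)\le\frac\alpha2(\delta^2-y^2)+\varepsilon,\qquad\|H(\widehat u-u_0)\|\le y+\delta.$$

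Insert these bounds into (3.8), and use $Cy-\alpha y^2/2\le C^2/(2\alpha)$ and $2\delta\le\alpha^{-1}+\alpha\delta^2$.

**Remark 3.1** For a minimizer with $\alpha=1/\delta$, we have $A\le C(m^{-2}+\delta)$. By Lemma 3.1, almost every normal profile of $\widehat u$ is a single step of the correct height, up to a uniform error $C\mathcal E(s)$. Moreover $\int\mathcal E\,\mathrm ds\le C(m^{-2}+\delta)$. This quantifies the sharp edges observed in experiments.

## 4 Lower Bounds and Comparison with Total Variation

All constants in this section are absolute, apart from the indicated subscripts. By Blaschke's rolling theorem, $1_E\in\mathcal U$ for every convex body $E\subset B$ with $C^2$ boundary of curvature at most $4$.

We first show that (3.15) is optimal. The reflection argument is classical in geometric tomography (see [10, Chapter 1]).

**Theorem 4.1** *For $m\ge1$, $0\le\delta\le1$ and every map $T:Y\to L^1(\mathbb R^2)$,*

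$$\sup\{\|T(f)-u_0\|_1:u_0\in\mathcal U,\ \|f-Hu_0\|\le\delta\}\ge c(m^{-2}+\delta).$$

**Proof** Let $E_\pm$ be bounded by the polar curves $\varrho=\frac12\pm\varepsilon m^{-2}\sin m\theta$. For a small absolute $\varepsilon$, both indicator functions lie in $\mathcal U$. Reflection in the line $\mathbb R\mathbf e_{\theta_j}$ preserves $x\cdot\mathbf e_{\theta_j}$ and exchanges $E_+$ and $E_-$. So the two images have the same data, while their $L^1$ distance is at least $cm^{-2}$.

Next, let $E$ be the disc of radius $1/2$. The images $1_E$ and $(1-\delta/2)1_E$ lie in $\mathcal U$ and are both compatible with $f=H1_E$. Their distance is $\pi\delta/8$. The triangle inequality completes the proof.

To bound the error of TV for every $\alpha$, we must also handle large $1/\alpha$, where the regularization bias exceeds the noise. We use a disc with a short flat side. It is close to a singular vector of TV in the sense of [3], so its bias is essentially a known loss of contrast. The functional $\mathcal B$ below is a Bregman distance (see [4]).

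**Lemma 4.1** *There is $a_0>0$ with the following property. For $1/m\le a\le a_0$ there exist a convex body $E$ with $1_E\in\mathcal U$, a smooth function $p$, a number $c_*\in[1,2]$ and $\omega\in Y$ such that:*

(i) *In suitable Cartesian coordinates $(x_1,t)$, the rays of the $m$ views make the angles $(j+\frac12)\pi/m$ with the $x_1$-axis. A point with $|x_1|\le a$ and $t\le1$ lies in $E$ if and only if $t\ge0$. The rectangle $Q=\{|x_1|\le a,\ |t|\le a^2\}$ lies in $B$.*

(ii) *The functional $\mathcal B(u):=|Du|(\mathbb R^2)-\int pu$ is nonnegative on $\Omega$. Moreover $\mathcal B(1_E)=0$, and $p=0$ on $Q$.*

(iii) *$\|\omega-c_*H1_E\|\le C\sqrt a$, and $|H^*\omega-p|\le C_k(ma)^{-k}$ a.e. on $B$ for all $k\ge1$.*

**Proof** Rotate the coordinates $(x_1,x_2)$ so that the rays have the stated angles. Let $\beta_0(x_1)=-\sqrt{1-x_1^2}$. Fix a smooth even function $\chi_0$ that vanishes on $[-2,2]$, equals $1$ outside $[-10,10]$, and satisfies $0\le y\chi_0'(y)\le1$. Define $\beta$ by

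$$\beta'(x_1)=\beta_0'(x_1)\chi_0(x_1/a),\qquad\beta=\beta_0\ \text{ for }|x_1|\ge10a.$$

Then $\beta$ is convex, $\beta\ge\beta_0$, and $\beta$ is constant on $[-2a,2a]$. For small $a$ and $|x_1|\le12a$, we have $\beta''\le3$ and $|\beta^{(k)}|\le C_ka^{2-k}$ for $k\ge1$.

Put $E=B\cap\{x_2\ge\beta(x_1)\}$ and $t=x_2-\beta(0)$. Since $\beta(0)\ge\beta_0(2a)\ge\beta_0(a)+a^2$, part (i) follows.

Every projection of $1_B$ equals $2\sqrt{(1-y^2)_+}$. Let $\omega_a$ be its even mollification at scale $a$, which differs from it uniformly by at most $C\sqrt a$. Define the radial function

$$V(x)=\frac1\pi\int_0^\pi\omega_a(x\cdot\mathbf e_\theta)\,\mathrm d\theta.$$

It satisfies $|\nabla^kV|\le C_ka^{-k}$. On $B$ we have $4/\pi-C\sqrt a\le V\le2$, so $6/5\le V\le2$ there for small $a$.

Let $Z(\varrho)=\varrho^{-1}\int_0^\varrho V(y\mathbf e_0)\,y\,\mathrm dy$. On $(0,1]$ we have $Z'=V-Z/\varrho\ge1/5$. Also $c_*:=1/Z(1)\in[1,2]$. Hence the smooth field

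$$z_0(x)=-c_*Z(|x|)\frac{x}{|x|}$$

satisfies $|z_0|\le1$ on $B$, equals the inner normal on $\partial B$, and has $-\operatorname{div}z_0=c_*V$.

We now modify $z_0$ near the flat side. Let $\chi_1$ be a smooth cutoff at scale $a$ with values in $[0,1]$, equal to $1$ within distance $11a$ of the point $x=(0,-1)$ and to $0$ beyond distance $12a$. Put

$$z_1=\frac{(-\beta'(x_1),1)}{\sqrt{1+\beta'(x_1)^2}},\qquad z=\chi_1z_1+(1-\chi_1)z_0,\qquad p=-\operatorname{div}z.$$

Then $|z|\le1$ on $B$, $z$ is the inner normal on $\partial E$, and $z=(0,1)$ near $Q$. Since $\int pu=\int z\cdot Du$ for $u\in\Omega$, part (ii) follows.

On the support of $\chi_1$, both $z_0$ and $z_1$ are within $Ca$ of $(0,1)$. Their derivatives of order $k\ge1$ are at most $C_ka^{1-k}$ there. Thus $q=p-c_*V$ is supported in a disc of radius $12a$ and satisfies $|\nabla^kq|\le C_ka^{-k}$ for $k\ge0$. In particular $[q]\le C\sqrt a$.

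Let $\omega_q$ be given by Lemma 2.1 for $q$, and put

$$\omega=c_*(\omega_a,\dots,\omega_a)+\omega_q.$$

The first bound in (iii) follows from $\|\omega_q\|\le C\sqrt a$, the choice of $\omega_a$, and $\|H1_{B\setminus E}\|\le C|B\setminus E|^{1/2}\le Ca$.

For the second bound, the function $\theta\mapsto\omega_a(x\cdot\mathbf e_\theta)$ is $\pi$-periodic, with $k$-th derivative at most $C_ka^{-k}$ for $x\in B$. So its average over the $\theta_j$ differs from $V(x)$ by at most $C_k(ma)^{-k}$. The same bound holds for $H^*\omega_q-q$ by (2.4)–(2.5).

Next we construct a blur $W$ of the flat side that is almost invisible in the data. We also construct a test function $\Phi$ that detects it.

**Lemma 4.2** *In the setting of Lemma 4.1, let $1/a\le N\le m$ and $b=1/(mN)$. There exist functions $W,\Phi$ and $\omega'\in Y$ such that:*

(i) *$W$ is supported in $Q$, $1_E+W\in\Omega$, and*

$$\|W\|_1\ge cab,\qquad\|HW\|\le Cmb^2/\sqrt a,\qquad\mathcal B(1_E+W)\le Cb^2/a.$$

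(ii) *$\int W\Phi\ge cab$ and $\|\Phi\|_1\le CN^3a/m$. For all $u\in\Omega$,*

$$\int(u-1_E)\Phi\le C\|u-1_E\|_1.$$

(iii) *$\|\omega'\|\le CN^3\sqrt a$, and $|H^*\omega'-\Phi|\le C_kN^3(ma)^{-k}$ a.e. on $B$ for all $k\ge1$.*

**Proof** Note that $b\le a/m\le a^2$. Fix a nonzero $g\in C_c^\infty(-1,1)$ with $0\le g\le1$, and put

$$W=-\tfrac12\operatorname{sgn}(t)\,1_{\{|t|<bg(x_1/a)\}}.$$

Then $\|W\|_1\ge cab$. The function $1_E+W$ is the average of the indicators of the two sets obtained from $E$ by moving the flat side to $t=\pm bg(x_1/a)$. Their perimeters exceed that of $E$ by at most $Cb^2/a$. Since $p=0$ on $Q$, the bound on $\mathcal B$ follows.

Consider a ray at angle $\phi=(j+\frac12)\pi/m$, so that $|\sin\phi|\ge1/m$. Along the part of the ray with $|t|\le b$, the function $bg(x_1/a)$ varies by at most $Cb^2|\cot\phi|/a$. Hence the contributions of $t>0$ and $t<0$ to $\int W\,\mathrm dt$ cancel up to this amount. The length element is $\mathrm dt/|\sin\phi|$, so

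$$|H_jW|\le\frac{Cb^2}{a\sin^2\phi}.$$

The support of $H_jW$ has length at most $2a|\sin\phi|+2b\le4a|\sin\phi|$. Therefore

$$\|HW\|^2\le\frac{Cb^4}{am}\sum_{j=0}^{m-1}\Big|\sin\frac{(j+\frac12)\pi}m\Big|^{-3}\le\frac{Cm^2b^4}a.$$

This proves (i).

Fix a real even Schwartz function $\psi$ with $\psi(0)=1$, whose Fourier transform is nonnegative and supported in $[-1/32,1/32]$. Then $|\psi|\le1$, and $\psi\ge1/2$ on $[-1,1]$. Put

$$\Phi=-g(x_1/a)\,\psi(mt)^2\Big(\frac t{2b}-\Big(\frac t{2b}\Big)^3\Big).$$

Direct integration gives $\int W\Phi\ge cab$. Since $t/b=Nmt$, scaling gives

$$\|\Phi\|_1\le CN^3a/m,\qquad\|\Phi\|_2^2\le CN^6a/m,\qquad\|\nabla\Phi\|_2^2\le CN^6am.$$

Let $u\in\Omega$ and $v=u-1_E$. For $|x_1|\le a$ and $t\le1$, the box constraint gives $v=-\operatorname{sgn}(t)|v|$. Since $y-y^3\le1$ for $y\ge0$, we get $v\Phi\le|v|$ there. For $t>1$ we have $|\Phi|\le CN^3m^{-3}\le C$. This proves (ii).

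Finally, $\widehat\Phi$ vanishes for $|\xi_2|>m/16$. By the rapid decay of $\widehat g$,

$$\|\Phi-P_m\Phi\|_\infty\le\int_{|\xi_1|>m/16}|\widehat\Phi|\le C_kN^3(ma)^{-k}.$$

Since $[\Phi]\le CN^3\sqrt a$, Lemma 2.1 gives (iii).

Now we can bound the error of TV from below.

**Theorem 4.2** *Let $0<\delta\le1/m$ and $\Lambda=\min\{m,(m\delta)^{-1}\}$. For every $\alpha>0$, we have*

1. $\mathcal R_{\rm TV}(m,\delta,\alpha)\ge c\,\min\{1,\alpha\delta\}^5\,\delta\Lambda^{1/2}$.
2. $\mathcal R_{\rm TV}(m,\delta,\alpha)\ge c\,\delta\Lambda^{1/12}$.

**Proof** Let $\lambda=1/\alpha$ and $K=\max\{1,\lambda/\delta\}$. We will choose a small absolute constant $c_1\le1$, and then an absolute constant $a_1\le a_0$ with $\sqrt{a_1}/c_1$ small. Put $a=a_1K^{-2}$, so that

$$\lambda\sqrt a\le\sqrt{a_1}\,\delta. \tag{4.1}$$

We prove Part 1. If $\Lambda<a^{-4}$, then $K^{-5}\Lambda^{1/2}\le a_1^{-2}$. If $\delta<m^{-3}$, then $\delta\Lambda^{1/2}\le m^{-2}$. In both cases Theorem 4.1 gives the claim.

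So assume $\Lambda\ge a^{-4}$ and $\delta\ge m^{-3}$, and put $N=a\sqrt\Lambda$. Then

$$a\ge m^{-1/4},\qquad1/a\le N\le a\sqrt m, \tag{4.2}$$

and Lemmas 4.1–4.2 apply. Define

$$\eta=c_1\delta\sqrt a\,mN^2,\qquad\varepsilon=\frac{c_1\delta}{N^3\sqrt a},$$

$$u_1=(1-c_*\lambda)(1_E+\eta W),\qquad f=Hu_1+\lambda\omega+\varepsilon\omega'.$$

We have $\eta\le1$ because $m\delta\Lambda\le1$. Also $c_*\lambda\le1/2$, by (4.1) and $\delta\le1/m\le a^4$. Thus $u_1\in\Omega$. Since $\mathcal B$ is convex and positively homogeneous, $\mathcal B(u_1)\le C\eta b^2/a$.

The data $f$ are admissible for the true image $1_E$. Indeed,

$$f-H1_E=(1-c_*\lambda)\eta HW+\lambda(\omega-c_*H1_E)+\varepsilon\omega',$$

and the norm of the right side is at most $C(c_1+\sqrt{a_1})\delta\le\delta$.

Let $\widehat u$ be any minimizer of (1.1) with these data. Expanding the square in $F(\widehat u)\le F(u_1)$, we get

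$$\lambda|D\widehat u|(\mathbb R^2)-\lambda|Du_1|(\mathbb R^2)\le\int(\widehat u-u_1)\,H^*(\lambda\omega+\varepsilon\omega').$$

Replace $H^*\omega$ by $p$ and $H^*\omega'$ by $\Phi$, using part (iii) of both lemmas with $k=10$. By (4.1), $\lambda/\varepsilon\le N^3\sqrt{a_1}/c_1\le N^3$. By (4.2), $N^3(ma)^{-10}\le m^{-6}$. Since $\mathcal B(\widehat u)\ge0$, it follows that

$$\int(\widehat u-u_1)\Phi\ge-\frac\lambda\varepsilon\mathcal B(u_1)-Cm^{-6}.$$

Adding $\int(u_1-1_E)\Phi$ and using Lemma 4.2(ii), we obtain

$$C\|\widehat u-1_E\|_1\ge c\,\eta ab-C\Big(\frac{\lambda N^3a}m+\frac{\lambda\eta b^2}{\varepsilon a}+m^{-6}\Big). \tag{4.3}$$

Let $S=\eta ab=c_1\delta a^{3/2}N$. By (4.1),

$$\frac{\lambda N^3a}m\le\frac{\sqrt{a_1}}{c_1}\,\frac{N^2}{ma}\,S,\qquad\frac{\lambda\eta b^2}{\varepsilon a}\le\frac{\sqrt{a_1}}{c_1}\,\frac{N^2}{ma^2}\,S.$$

Moreover $N^2\le ma^2$, $S\ge c_1m^{-4}$ and $m\ge a_1^{-4}$. Hence each term in the parentheses in (4.3) is at most $S\sqrt{a_1}/c_1$. Taking $a_1$ small enough gives

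$$\|\widehat u-1_E\|_1\ge cS=cc_1\delta a^{5/2}\Lambda^{1/2}\ge c'K^{-5}\delta\Lambda^{1/2}.$$

This proves Part 1.

Part 2 follows from Part 1 when $K\le\Lambda^{1/12}$. Otherwise $\lambda>\delta\Lambda^{1/12}$, and we take $u_0=1_B$ with exact data. Compare a minimizer $\widehat u$ with $(1-y)\widehat u$ and let $y\downarrow0$. Since $0\le H^*H\widehat u\le2$, this gives

$$\lambda|D\widehat u|(\mathbb R^2)\le\int(u_0-\widehat u)\,H^*H\widehat u\le2\|\widehat u-u_0\|_1.$$

On the other hand, $|D\widehat u|(\mathbb R^2)\ge-\int x\cdot D\widehat u=2\int\widehat u$. This is at least $\pi$ if $\|\widehat u-u_0\|_1\le\pi/2$. Therefore

$$\|\widehat u-u_0\|_1\ge\frac\pi2\min\{\lambda,1\}\ge\frac\pi2\,\delta\Lambda^{1/12}.$$

The theorem is proved.

**Corollary 4.1** *Under Assumption 2.1, $\mathcal R_\varphi(m,\delta,1/\delta)\le C\delta$ whenever $m\ge\delta^{-1/2}$. In contrast, fix $0<\varepsilon<1/25$. If $\delta$ is sufficiently small and $\inf_{\alpha>0}\mathcal R_{\rm TV}(m,\delta,\alpha)\le\delta^{1-\varepsilon}$, then*

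$$m\ge c\,\delta^{-1+12\varepsilon}.$$

**Proof** The first claim follows from (3.15). For the second, we may assume $m\le1/\delta$. Theorem 4.1 gives $m\ge c\delta^{-(1-\varepsilon)/2}$, and Theorem 4.2 gives $\Lambda\le C\delta^{-12\varepsilon}$. Since $12\varepsilon<(1-\varepsilon)/2$, we have $\Lambda<m$ for small $\delta$. Thus $(m\delta)^{-1}=\Lambda\le C\delta^{-12\varepsilon}$.

**Remark 4.1** Among potentials satisfying Assumption 2.1(a), condition (b) is also necessary for (3.8). Suppose that $\varphi$ is linear on $[0,h_0]$. For large $m$, take $a=a_0$ and $N=\sqrt m$ in Lemma 4.2, and put $u_0=h_01_E$ and $u=h_0(1_E+W)$. The right side of (3.8) is then $O(m^{-2})$, while the left side is at least $cm^{-3/2}$.

## 5 Conclusion

We studied box constrained CT reconstruction from $m$ equispaced views, for piecewise constant images with separated $C^2$ edges and contrasts bounded below. Concave potentials satisfying Assumption 2.1 attain the optimal worst-case error $m^{-2}+\delta$. To come near the noise level, TV needs essentially the square of the number of views that they need, for any weight chosen in terms of $m$ and $\delta$.

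The results concern the isotropic continuum model, and reconstructions whose objective value is not much above that of the true image. We do not prove that the algorithm of [6] reaches such a value. The analysis does not cover forward-difference discretizations, edges with corners or junctions, or data-dependent choices of the TV weight. The exponent $1/12$ is not claimed to be sharp.
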